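# Propositional Fair Normal Forms Can Need $2^{n^{2-o(1)}}$ Disjuncts for $n$ Subformulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with the cost of checking LTL fairness without Büchi automata. Li, Song, Feng and Zhang do this for LTL(F,G) by rewriting a fair formula into $2^{O(n)}$ disjuncts $\mathsf{FG}\,l\wedge\bigwedge_j\mathsf{GF}\,l_j$ with propositional $l,l_j$. We consider all LTL formulas that have such a normal form. For formulas with $n$ distinct subformulas, we show that $2^{n^2/4}$ disjuncts suffice and that $2^{\Omega(n^2/\log^6 n)}$ can be necessary. Hence no transformation into this form matches the $2^{O(n)}$ bound of the automata-theoretic approach. We also show that if a property with such a normal form has an $N$-state Büchi automaton over $p$ propositions, then $\min(2^N,2N^{2p})$ disjuncts suffice. The first bound is tight up to the constant in the exponent, and so is the second when $N$ and $2^p$ are comparable.

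## I. Introduction

The standard way to verify a property in Linear Temporal Logic (LTL) is to translate its negation into a Büchi automaton and search the product of this automaton with the system [10]. A formula with $n$ distinct subformulas yields $2^{O(n)}$ states. Fairness assumptions are a common cause of this blow-up.

Li, Song, Feng and Zhang [7] avoid the automaton for fair formulas in LTL(F,G). They rewrite such a formula into the form

$$\bigvee_{i=1}^{m}\Big(\mathsf{FG}\,l_i\wedge\bigwedge_{j}\mathsf{GF}\,l_{ij}\Big),\qquad l_i,\ l_{ij}\text{ propositional},\tag{1}$$

and check each disjunct on the strongly connected components of the system itself. As $m$ is at most single exponential, the worst-case time is that of the classical approach.

This check applies beyond LTL(F,G). As observed in [7], $\mathsf{FG}(a\,\mathsf U\,b)$ can be put in form (1), although $\mathsf{FG}(a\vee\mathsf X(b\,\mathsf U\,c))$ cannot. Could a better transformation handle, at the same cost, every formula that has form (1) at all? The authors also remark that when their normal form is large, the automaton may be large too. Must it be? We answer these questions in three steps.

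- We first show that every LTL formula with $n$ distinct subformulas that is equivalent to a formula (1) is equivalent to one with $m\le 2^{n^2/4}$ (Theorem 1).
- We then prove our main result: some such formulas require $m=2^{\Omega(n^2/\log^6 n)}$ (Theorem 2). Their untils have only propositional operands. Without until, $2^n$ disjuncts suffice, even if $\mathsf X$ is allowed.
- Finally, we compare the optimal $m$ with the smallest Büchi automaton for the same property. In the worst case $m$ is exponential in the number of states, and quasi-polynomial in the number of states and letters (Theorems 3 and 4).

Two restrictions should be kept in mind. Size means the number of *distinct* subformulas, the parameter that governs the automaton construction. The upper bounds therefore also hold for formula length, but Theorem 2 uses sharing. Moreover, our lower bounds do not cover the more general normal form of [7], which allows until under $\mathsf{FG}$ and builds an automaton for that part.

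**Related Work.** Single-exponential bounds on the number of generalized Rabin pairs for LTL(F,G) go back to Křetínský and Esparza [6]. Müller and Sickert [8] extend the rewriting to $\mathsf X$ and prove a $2^{\Omega(n)}$ lower bound on the number of pairs. Esparza, Rubio and Sickert [4] normalize all of LTL at single-exponential cost, but keep temporal operators under $\mathsf{FG}$ and $\mathsf{GF}$. Properties of form (1) are the Muller languages, whose deterministic and good-for-games Rabin automata are compared in [3]. The lifting theorem of Knop, Lovett, McGuire and Yuan [5] can be used to obtain $m\le 2^{O(n^4)}$, as explained at the end of Section III. We know of no earlier lower bound above $2^{\Omega(n)}$.

Our construction borrows two ideas from query complexity. The gadget of points and lines is adapted from Balodis, Ben-David, Göös, Jain and Kothari [2]. As in their work, several copies of the gadget select an address, following the cheat sheets of Aaronson, Ben-David and Kothari [1]. Those ideas give short unambiguous certificates. We need more, because the formula has to *find* the certificate, in whatever order the letters occur. The proof of Theorem 3 uses halving in the spirit of Yannakakis [11].

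**Organization of the paper.** Section II fixes notation. Section III gives the bounds for formulas and Section IV those for automata. Section V concludes. The remaining proofs are in the appendix.

## II. Preliminaries

Let $AP$ be a set of $p\ge1$ propositions and let $\Sigma=2^{AP}$. Formulas are built with Boolean connectives and $\mathsf X,\mathsf U,\mathsf W,\mathsf F,\mathsf G$, with the usual semantics on $\Sigma^\omega$. The *size* of a formula is its number of distinct subformulas. Passing to positive normal form increases it by at most a constant factor. A subformula is *temporal* if its main operator is. We identify letters and sets of letters with the propositional formulas defining them. Logarithms are binary.

Let $\mathrm{Inf}(\rho)$ be the set of letters that occur infinitely often in $\rho$.

**Definition 1.** A formula $\varphi$ is *order-free* if its truth on $\rho$ depends only on $\mathrm{Inf}(\rho)$. A nonempty set $S\subseteq\Sigma$ is then *accepted* if the words with $\mathrm{Inf}(\rho)=S$ satisfy $\varphi$. A set $T$ is a *ceiling* for $S$ if $S\subseteq T$ and every $S'$ with $S\subseteq S'\subseteq T$ is accepted.

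From now on, *fair normal form* means form (1).

**Lemma 1.** A formula $\varphi$ has a fair normal form iff it is order-free. The least number $m(\varphi)$ of disjuncts then equals the least size of a family that contains a ceiling for every accepted set.

*Proof.* Formulas (1) are clearly order-free. If $S$ is accepted by the $i$-th disjunct, then $l_i$ is a ceiling for $S$. Conversely, let $\varphi$ be order-free. Then $T$ is a ceiling for $\mathrm{Inf}(\rho)$ iff $\rho$ satisfies

$$\mathsf{FG}\,T\wedge\bigwedge_{R\subseteq T,\ R\text{ not accepted}}\mathsf{GF}(T\setminus R).$$

Finally, every accepted set is its own ceiling, so a suitable family exists. ∎

**Example 1.** For $\mathsf{GF}a\to\mathsf{GF}b$, the ceilings $\Sigma$ and $\neg a$ suffice. The accepted sets $\{\emptyset\}$ and $\{\{a\},\{b\}\}$ have no common ceiling, because $\{\emptyset,\{a\}\}$ is not accepted. So $m=2$.

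## III. Size of Fair Normal Forms

We start with formulas without until, where a single exponential suffices. We then give the upper and lower bounds for full LTL. If a formula of size $n$ has $t$ temporal subformulas and $AP$ consists of the propositions occurring in it, then $p+t\le n$.

### A. Fairness without Until

**Proposition 1.** If $\varphi$ is order-free, has size $n$, and contains neither $\mathsf U$ nor $\mathsf W$, then $m(\varphi)\le 2^n$.

As in [7], the reason is that subformulas $\mathsf F\chi$ and $\mathsf G\chi$ are constant along a cyclic word. The proof is in Appendix A.

### B. An Upper Bound for Fairness in LTL

**Theorem 1.** An order-free formula with $t$ temporal subformulas over $p$ propositions has a fair normal form with at most $2^{pt}$ disjuncts, each with at most $t$ conjuncts of the form $\mathsf{GF}\,l$. In particular, $m(\varphi)\le 2^{n^2/4}$ for order-free $\varphi$ of size $n$.

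Since the order of letters is irrelevant, we may choose it. We insert a fixed word before every letter so that the subformulas become constant at the block boundaries. Each temporal subformula costs at most one more letter in this word.

*Proof.* Regard $\mathsf F$ and $\mathsf G$ as instances of $\mathsf U$ and $\mathsf W$. List the temporal subformulas as $\psi_1,\dots,\psi_t$, inner ones first. Put $\theta_j=\chi$ if $\psi_j=\mathsf X\chi$, and $\theta_j=\psi_j$ otherwise. Applying the expansion laws of $\mathsf U$ and $\mathsf W$ letter by letter gives:

$(*)$ If all temporal subformulas of $\chi$ are among $\psi_1,\dots,\psi_j$, then the values of $\chi$ at the positions of $w$ in $w\rho$ are determined by $w$ and the values of $\theta_1,\dots,\theta_j$ on $\rho$.

A *$j$-frame* is a pair $(u,T)$, with $u\in\Sigma^*$ and $\emptyset\ne T\subseteq\Sigma$, such that $\theta_1,\dots,\theta_j$ are constant on the set of words $(uT)^\omega$. It *covers* a nonempty set $S\subseteq T$ if all letters of $u$ belong to $S$. The $0$-frame $(\varepsilon,\Sigma)$ covers every nonempty set.

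Let $(u,T)$ be a $j$-frame with $j<t$, and consider the words $ua\rho$ with $a\in T$ and $\rho\in(uT)^\omega$. Suppose $\psi_{j+1}$ is $\chi_1\mathsf U\chi_2$ or $\chi_1\mathsf W\chi_2$. By $(*)$, the values of $\chi_1,\chi_2$ within $ua$ do not depend on $\rho$. Call $a$ *idle* if $\chi_1\wedge\neg\chi_2$ holds throughout $ua$. If instead $\psi_{j+1}=\mathsf X\chi$, no letter is idle. We obtain the following $(j+1)$-frames.

- For each $b\in T$ that is not idle, take $(ubu,T)$. Indeed, the value of $\theta_{j+1}$ on $ub\rho$ does not depend on $\rho$, and $(ubuT)^\omega\subseteq(uT)^\omega$.
- If the set $T'$ of idle letters is nonempty, take $(u,T')$. On its words, $\chi_1\wedge\neg\chi_2$ holds everywhere.

These are at most $2^p$ frames, and together they cover every set covered by $(u,T)$. After $t$ steps, at most $2^{pt}$ $t$-frames cover all nonempty sets. Each of their words $u$ has at most $t$ distinct letters.

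Let $(u,T)$ be one of these frames and fix $a\in T$. By $(*)$, the value of $\varphi$ on $ua\rho$ is the same for all $\rho\in(uT)^\omega$. As $\varphi$ ignores prefixes, it is constant on $(uT)^\omega$. Every covered set is $\mathrm{Inf}(\rho)$ for some such $\rho$. Hence $\varphi$ is equivalent to the disjunction of the formulas $\mathsf{FG}\,T\wedge\bigwedge_{b\text{ in }u}\mathsf{GF}\,b$ over the frames on which it is true. ∎

### C. A Lower Bound for Fairness in LTL

**Theorem 2.** For every $k=2^r$ with $r\ge2$ there is an order-free formula $\varphi_k$ of size $O(k\log^3k)$ with $m(\varphi_k)\ge 2^{k^2/4}$. Apart from $\mathsf X,\mathsf F,\mathsf G$, its only temporal operator is $\mathsf U$ with propositional operands. Consequently, for all large $n$, some order-free formula of size at most $n$ needs $2^{\Omega(n^2/\log^6n)}$ disjuncts.

We first give the intuition. There are $k$ classes of letters, and each of these letters carries a $k$-bit name. The property is violated by a letter whose name differs from the rest of its class and which carries a valid certificate. Checking one class costs about $k$ subformulas, so we cannot check them all. However, at most one class can have a valid certificate, and until lets us find that class cheaply. A ceiling, in contrast, has to fix about $k^2$ bits to exclude all violations.

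**The property.** Let $\mathbb F$ be the field with $k$ elements. A *point* is an element of $\mathbb F^2$. A *line* is one of the $k^2$ affine maps $e:\mathbb F\to\mathbb F$, and its points are the pairs $(c,e(c))$. We use $r$ copies of this plane.

A *switch* is a pair $(h,o)$, where $h\in\{1,\dots,r\}$ and $o$ is a point or a line. It has two *switch letters*, $(h,o,0)$ and $(h,o,1)$. Relative to a set $S$ of letters, $o$ is *lit* in plane $h$ if both letters are in $S$. A sequence $C$ of field elements *blocks* a line $e$ in plane $h$ if $(c,e(c))$ is lit there for some $c\in C$.

A *claim* is a triple $(e,C,L)$ consisting of a line $e$, a sequence $C\in\mathbb F^{2r+1}$, and a list $L$ of at most $4k$ lines. In plane $h$, the claim

- *proves 1* if $e$ is lit and no point of $e$ is lit;
- *proves 0* if, for every letter $(h,e',\beta)\in S$ where $e'$ is a line not blocked by $C$, we have $\beta=1$ iff $e'\in L$.

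A *certificate* $\pi$ is a sequence of $r$ claims. It *proves* $i\in\{0,1\}^r$ if, for every $h$, its $h$-th claim proves $i_h$ in plane $h$. Its *summary* $\sigma(\pi)$ is obtained by deleting the lists, and has $O(r^3)$ bits.

A *class letter* is a tuple $(i,x,j,\pi)$ with a class $i\in\{0,1\}^r$, a name $x\in\{0,1\}^k$, an index $j\in\{1,\dots,k\}$ and a certificate $\pi$. We encode both kinds of letters in binary, component by component, using $p=O(kr^2)$ propositions. Valuations that encode no such letter are ignored by the property.

**Definition 2.** A letter $b=(i,y,j,\pi)\in S$ is a *dissenter* of $S$ if

1. $S$ contains other letters of class $i$, and they all have the same name $x$;
2. $x_j=0$, $y_j=1$, and $j$ is the first position where $x$ and $y$ differ;
3. $\pi$ proves $i$ relative to $S$.

The formula $\varphi_k$ will accept exactly the sets without a dissenter.

**Many disjuncts are needed.** We use the following variant of [2, Lemma 7], proved in Appendix B.

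**Lemma 2.** For every set $P$ of at most $k^2/4$ points there is $C\in\mathbb F^{2r+1}$ such that at most $4k$ lines $e$ satisfy $(c,e(c))\in P$ for all $c\in C$.

**Lemma 3.** Every fair normal form of "$\mathrm{Inf}(\rho)$ has no dissenter" has at least $2^{k^2/4}$ disjuncts.

*Proof.* A *setting* $z$ assigns a bit $z(h,o)$ to each switch and a name $z(i)$ to each class. Let $S_z$ consist of all letters $(h,o,z(h,o))$ and all letters $(i,z(i),j,\pi)$. Each class has only one name in $S_z$, so $S_z$ is accepted.

Fix $T$, and let $Z$ be the set of settings $z$ such that $T$ is a ceiling for $S_z$. By Lemma 1 it suffices to show that $Z$ contains at most a fraction $2^{-k^2/4}$ of all settings. Suppose it contains more.

Call a switch *closed* if one of its letters is missing from $T$. All settings in $Z$ agree on the closed switches, so fewer than $k^2/4$ switches are closed. The names take $k^2$ bits in total, so the settings in $Z$ do not all agree on them. Choose $z,z'\in Z$ and a class $i$ such that $x=z(i)$ is lexicographically smaller than $y=z'(i)$. Let $j$ be the first position where $x$ and $y$ differ.

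We now add letters of $T$ to $S_z$, treating each plane $h$ separately.

- If $i_h=1$, choose a line $e$ whose switch is not closed and add its second letter. Then $e$ is lit and no point is lit, so any claim with line $e$ proves 1.
- If $i_h=0$, add the second letter of every point whose switch is not closed. Lemma 2, applied to the remaining points, gives a sequence $C$ that blocks all but at most $4k$ lines. Let $L$ list the unblocked lines $e'$ with $z(h,e')=1$. No letter of a line was added in this plane, so any claim with these $C$ and $L$ proves 0.

These claims form a certificate $\pi$ that proves $i$. Finally add $b=(i,y,j,\pi)$, which belongs to $S_{z'}\subseteq T$. The resulting set lies between $S_z$ and $T$ and has the dissenter $b$. This contradicts $z\in Z$. ∎

**A small formula exists.** The next lemma completes the proof of Theorem 2.

**Lemma 4.** There is a formula $\varphi_k$ of size $O(kr^3)$, of the shape stated in Theorem 2, such that $\rho\models\varphi_k$ iff $S=\mathrm{Inf}(\rho)$ has no dissenter.

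*Proof.* A *register* is a tuple of formulas, read at each position as a bit string. Applying a Boolean circuit with $g$ gates to registers adds $O(g)$ subformulas. A register is *global* if, on every word, it has the same value at all positions. The tests for being a switch letter or a class letter have size $O(p)$ and are shared. We need two tools.

*Extremes.* For a formula $\gamma$ and a register $R=(R_1,\dots,R_w)$, put

$$\gamma_0=\gamma,\qquad M_d=\mathsf{GF}(\gamma_{d-1}\wedge R_d),\qquad \gamma_d=\gamma_{d-1}\wedge(R_d\vee\neg M_d).$$

The register $\max(\gamma,R)=(M_1,\dots,M_w)$ is global and adds $O(w)$ subformulas. By induction on $d$, from some position on, $\gamma_d$ holds exactly where $\gamma$ holds and $R$ begins with $M_1\cdots M_d$. So if $\gamma$ holds infinitely often, $\max(\gamma,R)$ is the lexicographically largest value that $R$ takes at infinitely many $\gamma$-positions. Complementing bits gives $\min(\gamma,R)$.

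*Lighting tests.* If a global register holds $(h,o)$, then $\mathsf{GF}(h,o,0)\wedge\mathsf{GF}(h,o,1)$ tests whether $o$ is lit in plane $h$. This adds $O(r)$ subformulas.

Note also that evaluating a line at a field element takes $O(r^2)$ gates.

*Step 1: one summary per class.* The *message* of a class letter $(i,x,j,\pi)$ is $(j,x_j,\sigma(\pi))$. It has $O(r^3)$ bits and is given by a propositional register $\mu$ of size $O(k+r^3)$. Let $\kappa_i$ say that the current letter is a class letter of class $i$. The formulas

$$\mathsf X\big(\neg\kappa_i\ \mathsf U\ (\kappa_i\wedge\mu_d)\big)$$

give the bits of the message of the next letter of class $i$. A multiplexer selects among these $k$ messages the one for the class of the current letter. Call it $(j',\beta',\sigma')$.

Let *alarm* say that the current letter is a class letter, that $\beta'=1$, and that bit $j'$ of the current name is 0. This takes $O(k)$ further gates, shared by all classes. For each class put

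$$(j_i,\sigma_i)=\min\big(\kappa_i\wedge\mathit{alarm},\ (j',\sigma')\big),$$

with indices encoded in an order-preserving way. The whole step has size $O(kr^3)$.

We claim that if $b=(i,y,j,\pi)$ is a dissenter, then $\sigma_i=\sigma(\pi)$. Let $x$ be the name of the other letters of class $i$, and consider a suffix in which only letters of $S$ occur. Infinitely often, a letter of class $i$ with name $x$ has $b$ as the next letter of its class. This raises an alarm with $(j',\sigma')=(j,\sigma(\pi))$.

Conversely, every alarm in class $i$ involves two names that differ at $j'$. They must be $x$ and $y$, so $j'\ge j$. If $j'=j$, the later letter has a 1 at position $j$ of its name, so it is $b$. This proves the claim.

*Step 2: one class.* Define a *duel* between $(i,\sigma_i)$ and $(i',\sigma_{i'})$ for $i\ne i'$. Let $h$ be the first position where $i$ and $i'$ differ, say $i_h=1$ and $i'_h=0$. Take the $h$-th line $e$ from $\sigma_i$ and the $h$-th sequence $C$ from $\sigma_{i'}$. If, in plane $h$, the line $e$ is lit and not blocked by $C$, then $i$ wins. Otherwise $i'$ wins.

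A class with a dissenter wins every duel. Indeed, by Step 1, if $i$ has a dissenter then $e$ is lit and none of its points is. If $i'$ has one, then no line left unblocked by $C$ is lit, since $S$ contains at most one of its two letters.

A duel needs $2r+1$ evaluations, $2r+2$ lighting tests and some multiplexers, in total $O(r^3)$ subformulas. We run a knockout tournament of $k-1$ duels among all classes. Its winner $i^*$ is a global register. If some class has a dissenter, then $i^*$ is that class.

*Step 3: an exact test of class $i^*$.* Let $\gamma$ say that the current letter has class $i^*$. Using extremes, compute the largest letter $b=(i^*,y,j,\pi)$ of this class in $S$, comparing names first. Compute also the least name $x$ of this class in $S$.

Only $b$ can be a dissenter of class $i^*$. It satisfies conditions 1 and 2 of Definition 2 iff $x,y,j$ satisfy condition 2 and

$$\mathsf{GF}\gamma\ \wedge\ \mathsf{FG}\big(\gamma\to(\text{letter}=b\ \vee\ \text{name}=x)\big)$$

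holds. All of this has size $O(p)$.

For condition 3, let $(e,C,L)$ be the $h$-th claim of $\pi$. We build both of the following tests and select one according to $i^*_h$.

- Testing whether the claim proves 1 takes $k$ evaluations and $k+1$ lighting tests.
- To test whether it proves 0, first make a table of the $(2r+1)k$ lighting tests for the points $(c,v)$ with $c\in C$ and $v\in\mathbb F$. For a current letter $(h,e',\beta)$, evaluate $e'$ on $C$, look up the resulting points in the table, and compare $e'$ with the entries of $L$. This gives the required condition on the current letter, to which we apply $\mathsf{FG}$.

Each test has size $O(kr^2)$, so the $r$ planes cost $O(kr^3)$.

Let $\varphi_k$ be the negation of the test in Step 3. If the test succeeds, $S$ has a dissenter. If $S$ has a dissenter, its class is $i^*$ and the test succeeds. In particular $\varphi_k$ is order-free, even though $i^*$ may depend on the order of the letters when there is no dissenter. ∎

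Together with Proposition 1, Theorem 2 shows that until saves a nearly quadratic amount even on properties that do not need it.

**Corollary 1.** The formula $\varphi_k$ is equivalent to a fair formula of LTL(F,G), but every equivalent formula without $\mathsf U$ and $\mathsf W$ has size at least $k^2/4$.

**Discussions.** The second algorithm of [7] also handles conjuncts $\mathsf{GF}\psi$ with $\psi$ co-safety. Allowing these in (1) does not reduce $m(\varphi)$ for order-free $\varphi$. To see this, let $\rho_S\in S^\omega$ contain every word of $S^*$ infinitely often, and suppose $\rho_S$ satisfies $\mathsf{FG}\,l\wedge\bigwedge_j\mathsf{GF}\psi_j$. Each $\psi_j$ then has a good prefix in $S^*$, which recurs in $\rho_{S'}$ for every $S'\supseteq S$. So $l$ is still a ceiling for $S$.

There is also a connection with communication complexity. Two players holding nonempty sets $A$ and $B$ can decide whether $A\cup B$ is accepted using $O(n)$ bits. They evaluate $\varphi$ on $(uv)^\omega$, where $u$ and $v$ list their sets. For each $\theta_j$ in turn, each player announces the value forced by their block, or that the block is idle.

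By [5, Theorem 1.3], a $C$-bit protocol for this problem yields a decision tree of depth $O(C^3\log|\Sigma|)$ with queries $\mathsf{GF}\,l$. A tree of depth $d$ gives $m\le2^d$, whence the bound $2^{O(n^4)}$ mentioned in the introduction. For $\varphi_k$, the protocol uses $O(k\log^3k)$ bits, while every such tree has depth at least $k^2/4$.

## IV. Comparison with Büchi Automata

We now bound the normal form in terms of an arbitrary nondeterministic Büchi automaton for the property, which may be much smaller than the standard translation.

**Theorem 3.** If an order-free formula $\varphi$ over $p$ propositions has a Büchi automaton with $N$ states, then $m(\varphi)\le\min(2^N,\ 2N^{2p})$.

*Proof.* For $H\subseteq\Sigma$, an *$H$-component* is a maximal strongly connected set of states, possibly a trivial one, in the graph of transitions labelled in $H$. It is *universal* if every word of $H^*$ labels a path inside it.

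If $H\subseteq H'$, then every universal $H'$-component contains a universal $H$-component. Suppose otherwise that it splits into $g$ $H$-components, which fail to read $u_1,\dots,u_g\in H^*$ respectively. A path inside it labelled $(u_1\cdots u_g)^g$ changes $H$-component at most $g-1$ times. It therefore reads one copy of $u_1\cdots u_g$ within a single $H$-component, which is impossible.

Let $S$ be accepted. An accepting run on the word $\rho_S$ defined above eventually stays in some $S$-component $D$. This component is reachable and universal, and contains an accepting state. In particular, some closed walk visits all of $D$ and has label set exactly $S$.

For a set $H$ of letters and a set $Y$ of states, let $T(H,Y)$ be the set of letters $b$ such that some state of $Y$ lies on a closed walk that uses $b$ and has all its labels in $H\cup\{b\}$.

Suppose $H\subseteq S$, $Y\subseteq D$ and $S\subseteq T(H,Y)$. Then $T(H,Y)$ is a ceiling for $S$. Indeed, for $S\subseteq S'\subseteq T(H,Y)$, attaching the walks for the letters of $S'\setminus S$ to the walk through $D$ gives an accepting cycle with label set $S'$.

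For each $b\in S$, the component $D$ contains a universal $\{b\}$-component. Hence $T(\emptyset,D)$ is a ceiling for $S$, and $2^N$ ceilings suffice.

For the second bound and $H\subseteq S$, let $f(H)$ be the number of universal $H$-components in $D$. Then $1\le f(H)\le N$. Start with $H=\emptyset$. While some $b\in S$ satisfies $f(H\cup\{b\})\le f(H)/2$, add it to $H$. This stops with $|H|\le\log N$.

Now, for each $b\in S$, there are more than $f(H)/2$ universal $(H\cup\{b\})$-components in $D$. Each contains a $b$-transition and a universal $H$-component. So more than half of the universal $H$-components in $D$ consist of states $q$ with $b\in T(H,\{q\})$.

Choose $p$ universal $H$-components in $D$ independently at random, and let $Y$ contain one state of each. Each $b\in S$ is missing from $T(H,Y)$ with probability below $2^{-p}$. Hence some choice gives $S\subseteq T(H,Y)$.

Over all $S$, there are at most $2^{p\lfloor\log N\rfloor}+1\le2N^p$ possible sets $H$ and at most $N^p$ possible sets $Y$. Lemma 1 gives the result. ∎

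The following examples, proved in Appendix C, show how far these bounds are attained.

**Theorem 4.**

1. For every $k\ge2$, some order-free formula over $2k$ propositions has a Büchi automaton with $50k+1$ states and needs at least $2^k$ disjuncts.
2. Suppose the edges of a graph $G$ are partitioned into $M\ge1$ complete bipartite graphs. Then some conjunction of strong fairness assumptions $\mathsf{GF}\,l\to\mathsf{GF}\,l'$, with $|\Sigma|<6M$, has a Büchi automaton with $6M+1$ states and needs at least $\chi(G)-1$ disjuncts. Here $\chi(G)$ is the chromatic number.

Pabbaraju [9], removing lower-order factors from [2], gives an infinite family of such graphs with $\chi(G)=2^{\Omega(\log^2M)}$. Thus, for automata with at most $s$ states and at most $s$ letters, the bound $s^{O(\log s)}$ of Theorem 3 is tight up to the constant in the exponent, already for strong fairness.

## V. Conclusion

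For LTL formulas with $n$ distinct subformulas that have a propositional fair normal form, the worst-case number of disjuncts is $2^{n^{2-o(1)}}$. The automaton-free check of [7] therefore extends to all these formulas, but no transformation can keep its single-exponential bound. It remains open whether the logarithmic factors in Theorem 2 can be removed, and whether $2^{O(n)}$ disjuncts suffice when $n$ is the length of the formula.

## References

[1] S. Aaronson, S. Ben-David and R. Kothari. Separations in query complexity using cheat sheets. *STOC*, 2016.

[2] K. Balodis, S. Ben-David, M. Göös, S. Jain and R. Kothari. Unambiguous DNFs and Alon–Saks–Seymour. *FOCS*, 2021. arXiv:2102.08348.

[3] A. Casares, T. Colcombet and K. Lehtinen. On the size of good-for-games Rabin automata and its link with the memory in Muller games. *ICALP*, 2022.

[4] J. Esparza, R. Rubio and S. Sickert. Efficient normalization of linear temporal logic. *J. ACM*, 2024.

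[5] A. Knop, S. Lovett, S. McGuire and W. Yuan. Log-rank and lifting for AND-functions. *STOC*, 2021. arXiv:2010.08994.

[6] J. Křetínský and J. Esparza. Deterministic automata for the (F,G)-fragment of LTL. *CAV*, 2012.

[7] Y. Li, L. Song, Y. Feng and L. Zhang. Verify LTL with fairness assumptions efficiently. *TIME*, 2016.

[8] D. Müller and S. Sickert. LTL to deterministic Emerson-Lei automata. *GandALF*, 2017.

[9] C. Pabbaraju. Optimal unambiguous DNFs and Alon-Saks-Seymour. arXiv:2608.02533, 2026.

[10] M. Y. Vardi and P. Wolper. An automata-theoretic approach to automatic program verification. *LICS*, 1986.

[11] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

## Appendix

### A. Proof of Proposition 1

Let $\varphi$ have $t$ temporal subformulas. Since it is order-free, it is equivalent to $\mathsf F\varphi$. For $b\in S$, consider the cyclic word $\rho=\big(\prod_{a\in S}b^ta\big)^\omega$. Each $\mathsf F$- or $\mathsf G$-subformula of $\mathsf F\varphi$ has the same value at all positions of $\rho$.

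Let $v$ assign truth values to these subformulas. Write $\chi_v$ for $\chi$ with its outermost $\mathsf F$- and $\mathsf G$-subformulas replaced by their values under $v$. By induction on nesting, $v$ is the correct assignment on $\rho$ iff, for all these subformulas,

- $v(\mathsf F\chi)=1$ exactly when $\chi_v$ holds somewhere, and
- $v(\mathsf G\chi)=1$ exactly when $\chi_v$ holds everywhere.

The formula $\chi_v$ looks at most $t$ steps ahead, so its values within a block $b^ta$ depend only on $b$ and $a$. For fixed $b$ and $v$, each condition therefore says that some letter of $S$, or every letter of $S$, lies in a certain set. The conjunction of these conditions with $\mathsf{GF}\,b$ is a single disjunct of form (1).

Taking all pairs $(b,v)$ with $v(\mathsf F\varphi)=1$ gives a fair normal form of $\varphi$ with at most $2^{p+t}\le2^n$ disjuncts. ∎

### B. Proof of Lemma 2

For a uniformly random line $e$, the values $e(c)$ are uniform and pairwise independent. Hence the number of points of $P$ on $e$ has mean and variance at most $k/4$. By Chebyshev's inequality it exceeds $k/2$ with probability at most $4/k$. So at most $4k$ lines have more than half of their points in $P$.

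Choose $C$ uniformly. For each of the other lines, the probability that $(c,e(c))\in P$ for all $c\in C$ is at most $2^{-(2r+1)}=1/(2k^2)$. By the union bound, for some $C$ this happens for none of them. ∎

### C. Proof of Theorem 4

*Part 1.* Letters are arcs $(x,y)$ with tail $x$ and head $y$ in $V=\{0,1\}^k$. Accept $S$ if it contains no loop $(x,x)$ and one of the following holds:

- (a) all heads are equal, or all tails are equal;
- (b) no vertex belongs to all arcs.

The set $S_y=\{(x,y):x\ne y\}$ is accepted. For $x\neq y$, the set $S_x\cup\{(x,y)\}$ is not. So no two of the sets $S_y$ share a ceiling, and $2^k$ disjuncts are needed.

The automaton has a non-accepting initial state that loops on all letters and may move to any other state. The other states have no transitions on loops $(x,x)$. They form two kinds of components.

The first component has $2k$ accepting states $(j,\beta)$. From $(j,\beta)$ it can read $(x,y)$ if $y_j\ne\beta$, and then moves to any state $(j',x_{j'})$. It thus checks that each tail differs from the next head, which eventually holds in case (a). If neither (a) nor (b) holds, some vertex $v$ is in all arcs, as the tail of some and the head of others. Then infinitely often an arc with tail $v$ is followed by one with head $v$, and the check fails.

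For a colouring $g:V\to\{1,2,3\}$, a four-state Büchi component checks that, for each colour, infinitely many arcs have no endpoint of that colour. This implies (b).

Conversely, if (b) holds, then $S$, viewed as an undirected graph, contains two disjoint edges or a triangle. A random colouring gives two disjoint edges disjoint sets of colours with probability $2/9$. It gives a triangle three colours with the same probability. In either event the check succeeds. There are at most $2^{4k}$ such configurations, and $(7/9)^{12k}<2^{-4k}$, so some $12k$ colourings handle all of them. The automaton has $1+2k+48k$ states.

*Part 2.* Let the complete bipartite graphs have sides $A_u,B_u$ for $1\le u\le M$. Put $u\succ v$ if $B_u\cap A_v\ne\emptyset$. This relation is irreflexive. It is also asymmetric: if $g\in B_u\cap A_v$ and $g'\in B_v\cap A_u$, then the edge $gg'$ would lie in two parts. Extend it to a tournament.

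Take the $3M$ letters $(u,d)$ with $d\in\mathbb Z_3$, encoded with $\lceil\log 3M\rceil$ propositions. Say that $(u,d)$ *beats* $(v,d')$ if $u\succ v$, or if $u=v$ and $d=d'+1$. This is again a tournament. Unused valuations neither beat nor are beaten by anything. The formula is

$$\bigwedge_{a\in\Sigma}\Big(\mathsf{GF}\,a\to\mathsf{GF}\bigvee_{b\text{ beats }a}b\Big).$$

The automaton waits in an initial state and at some point stores the current letter. From then on it rejects unused valuations, and it replaces the stored letter whenever it reads a letter that beats it. Each replacement is marked by a visit to an accepting copy of the new state. This takes $6M+1$ states.

If the formula holds, a run that stores a letter late enough makes infinitely many replacements. Conversely, suppose a run makes infinitely many. Then no unused valuation recurs, and the stored letter is eventually in $\mathrm{Inf}(\rho)$. A letter unbeaten in $\mathrm{Inf}(\rho)$ would beat all its other letters, so it would eventually be stored forever. Hence there is no such letter, and the formula holds.

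For a vertex $g$, let $S_g=\{(u,d):g\in A_u\}$. If this set is nonempty, it is accepted. Consider an edge with $g\in B_u$ and $g'\in A_u$. The letter $(u,0)\in S_{g'}$ beats every letter of $S_g$, so $S_g\cup\{(u,0)\}$ is not accepted. Thus $S_g$ and $S_{g'}$ have no common ceiling.

Colour each vertex $g$ with $S_g\ne\emptyset$ by a ceiling for $S_g$ from an optimal family. The vertices with $S_g=\emptyset$ are independent and take one more colour. This is a proper colouring, so $\chi(G)\le m+1$. ∎
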